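# Asymptotic Equivalence for Time-Varying Coefficient Models With Non-Gaussian Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper identifies the limit experiment, in Le Cam's sense, of the longitudinal model $Y_{ij}=X_{ij}^T\beta(t_{ij})+\epsilon_i(t_{ij})$. Subjects are independent, covariates are bounded, and the random design satisfies density and nonsingularity bounds. The error is the sum of an arbitrary process with bounded variance and an independent component, such as measurement error, whose log-density has a bounded Hessian. Suppose that the design and error laws are known, that there are $N$ visits with at most $m$ per subject, and that $\beta$ has Hölder smoothness $s>1/2$. We prove that the Le Cam distance to an explicit Gaussian shift is $O\{m(m+N^{1/(2s+1)})N^{-1/2}\log^2N\}$. The threshold $1/2$ cannot be lowered, even for $m=1$. For $s>3/2$ the result covers the transition from sparse to dense data. With normal errors and independent visit times, the limit is a single observation of $\beta$, perturbed by one random curve and by white noise. With normal errors, bounded $m$ and pairs of visits that cover the unit square, an unknown covariance of Hölder exponent above $1/(2s)$ costs nothing asymptotically in Bayes risk under bounded loss. The main tool is a Gaussian approximation for exponential families generated by independent bounded vectors. It needs no independence between coordinates.

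*Key words and phrases:* Varying-coefficient models; Longitudinal data; Le Cam distance; Within-subject dependence; Exponential families; White noise.

## 1 Introduction

In a longitudinal study, each of $n$ independent subjects is seen on several occasions. Subject $i$ contributes $n_i$ visits. Visit $j$ takes place at time $t_{ij}\in[0,1]$ and yields a covariate $X_{ij}\in R^{k+1}$ and a real outcome $Y_{ij}$. Write $N=\sum_in_i$ and $m=\max_in_i$. Hoover, Rice, Wu and Yang (1996) proposed the model

$$Y_{ij}=X_{ij}^T\beta(t_{ij})+\epsilon_i(t_{ij}),\tag{1.1}$$

leaving the structure of the error process unspecified. They showed that the asymptotic variance of a kernel estimate has two terms. One is what an independent cross-sectional sample of size $N$ would give. The other, of order $\sum_in_i(n_i-1)/N^2$, comes from the correlation. The question behind this calculation is how much information about $\beta$ longitudinal data carry, and how it differs from that of a cross-sectional sample.

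Later work answered this for particular estimates and losses. Lin and Carroll (2000), Wang (2003) and Chen, Fan and Jin (2008) studied how correlation affects the efficiency of local smoothers. Cai and Yuan (2011) found minimax rates for a mean curve of smoothness $s$, with a transition from sparse to dense behavior at $m\asymp n^{1/(2s)}$; see also Zhang and Wang (2016) and Patilea and Saidi (2026). Cheng, Honda and Li (2016) obtained efficiency bounds for constant coefficients.

For independent observations there is an answer that covers all procedures and all bounded losses. When $s>1/2$, nonparametric regression is asymptotically equivalent to observing the curve in white noise. This is due to Brown and Low (1996) for normal errors, to Brown, Cai, Low and Zhang (2002) and Reiß (2008) for random designs, and to Grama and Nussbaum (2002), following Nussbaum (1996), for non-normal errors. Schmidt-Hieber (2014) and Dette and Kroll (2022) treated special Gaussian error processes.

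We know of no such theorem for longitudinal data. The Gaussian arguments rest on linear transformations. The argument for non-normal errors cuts the time axis into short intervals that carry independent data, and applies a Hungarian coupling in each. In (1.1), a subject links the intervals in which its visits fall, so these intervals are dependent.

We prove equivalence for (1.1), with known design and error laws, at the same threshold $s>1/2$. Apart from a bounded variance and a smooth additive component, the dependence and the distribution of the errors are unrestricted. The number of visits may grow as a small power of $N$. In place of a coupling, the proof differentiates the Bayes risk along a path of exponential families.

Section 2 gives the assumptions and the limit experiment. Section 3 states the equivalence theorem, its consequences, and the general result on which it rests. Section 4 treats an unknown covariance, and Section 5 discusses limitations. All proofs are in Section 6.

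## 2 The Two Experiments

### 2.1 Preliminary

Let $\mathcal E=(P_\beta)$ and $\mathcal F=(P'_\beta)$ have the same parameter set. The deficiency $\delta(\mathcal E,\mathcal F)$ is the infimum, over Markov kernels $\mathsf K$, of $\sup_\beta\mathrm{TV}(\mathsf KP_\beta,P'_\beta)$. The Le Cam distance $\Delta(\mathcal E,\mathcal F)$ is the larger of the two deficiencies. Two sequences of experiments are asymptotically equivalent if $\Delta\to0$. For any loss with values in $[0,1]$, a procedure in either experiment then has a counterpart in the other whose risk differs by $o(1)$, uniformly in $\beta$.

We use Le Cam's randomization criterion [Le Cam (1986), Chapter 2; Torgersen (1991), Chapter 6]. For dominated experiments on Polish sample spaces,

$$\Delta(\mathcal E,\mathcal F)=\sup|R_{\mathcal E}-R_{\mathcal F}|.\tag{2.1}$$

Here $R$ is the minimum Bayes risk. The supremum is over priors with finite support, finite action sets, and losses with values in $[0,1]$. In particular, passing to a sufficient statistic gives an experiment at distance zero.

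### 2.2 Assumptions

Let $D_i=(t_{ij},X_{ij})_{j\le n_i}$ be the design of subject $i$ and $\epsilon_i=(\epsilon_{ij})_{j\le n_i}$ its error vector. The $n_i$ are nonrandom and the pairs $(D_i,\epsilon_i)$ are independent. Their laws may vary with $i$ and $n$. Fix $C_0\ge1$.

**A1.** *$|X_{ij}|\le C_0$. Each $t_{ij}$ has density $f_T\le C_0$, and each pair $(t_{ij},t_{ij'})$, $j\ne j'$, has a density bounded by $C_0$. The matrix $\Omega(t)=f_T(t)E(X_{ij}X_{ij}^T\mid t_{ij}=t)$ does not depend on $(i,j)$, and $\Omega(t)\ge C_0^{-1}I$.*

**A2.** *$E(\epsilon_{ij}\mid D_i)=0$ and $E(\epsilon_{ij}^2\mid D_i)\le C_0$.*

**A3.** *Given $D_i$, $\epsilon_i=\eta_i+e_i$ with $\eta_i$ and $e_i$ independent. The vector $e_i$ has a positive, twice continuously differentiable density $q_i$, and the Hessian of $\log q_i$ has operator norm at most $C_0$.*

**A4.** *$\beta$ belongs to the Hölder ball $\Theta_s$. That is, each component has derivatives of orders $0,\dots,\lceil s\rceil-1$ bounded by $C_0$, and the last of these is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $C_0$.*

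**Remark 2.1.** A3 holds for independent normal, logistic or Student measurement errors. The process $\eta_i$ may be discrete, skewed or discontinuous, and needs no moments beyond the second. Covariates may be constant within subjects or vary over time. Visit times may be dependent. For example, A1 allows one uniformly placed visit in each of $m$ equal periods, with the visits listed in random order.

### 2.3 The Gaussian Shift

Let $\mathcal E$ be the experiment of observing all $(D_i,Y_i)$, with $\beta\in\Theta_s$ and the laws of $(D_i,\epsilon_i)$ known. Let $p_i$ be the conditional density of $\epsilon_i$ given $D_i$, and put

$$\psi_i=-\nabla\log p_i(\epsilon_i),\qquad F_i=E(\psi_i\psi_i^T\mid D_i),\qquad\mu_i(h)=\big(X_{ij}^Th(t_{ij})\big)_{j\le n_i}.$$

For normal errors, $F_i$ is the inverse covariance matrix. The Fisher information is the bilinear form

$$J(g,h)=\sum_{i=1}^nE\{\mu_i(g)^TF_i\,\mu_i(h)\},\qquad g,h\in L^2=L^2([0,1],R^{k+1}).$$

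We write $J(h)=J(h,h)$ and use the same letter for a form and its operator. In the experiment $\mathcal G$ one observes a Gaussian process $G$ on $L^2$ with

$$EG(g)=J(g,\beta),\qquad\mathrm{Cov}\{G(g),G(h)\}=J(g,h).$$

Separating the diagonal entries of the $F_i$ from the others gives

$$J(g,h)=\int g(t)^TM(t)h(t)\,dt-\iint g(t)^TK(t,u)h(u)\,dt\,du,\tag{2.2}$$

where $K$ is a bounded kernel and

$$M(t)=f_T(t)\sum_{i,j}E\{(F_i)_{jj}X_{ij}X_{ij}^T\mid t_{ij}=t\}.$$

## 3 Asymptotic Equivalence

### 3.1 Main Results

For $N\ge3$ put

$$b_N=m\big(m+N^{1/(2s+1)}\big)N^{-1/2}\log^2N.$$

**THEOREM 1.** *(a) Under A1 through A4 with $s>1/2$,*

$$\Delta(\mathcal E,\mathcal G)\le Cb_N,$$

*where $C$ depends only on $C_0$, $s$ and $k$.*

*(b) If $s\le1/2$, then $\liminf\Delta(\mathcal E,\mathcal G)>0$ for the model with $n_i=1$, $X_{ij}=1$, uniform times and standard normal errors.*

Equivalence therefore holds for bounded $m$ whenever $s>1/2$. If all $n_i=m$ and $s>3/2$, it holds for $m=O(n^a)$ with any $a<1/3$. This range extends past the transition at $m\asymp n^{1/(2s)}$.

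The assumptions of Theorem 1(a) are in force in the three corollaries. The first reduces every error law allowed by A2 and A3 to a normal one.

**COROLLARY 1.** *Let $\mathcal E'$ and $\mathcal E''$ have the design of $\mathcal E$ and conditionally normal errors, with covariance matrices $F_i^{-1}$ and $\mathrm{Cov}(\epsilon_i\mid D_i)$, respectively. Then $\Delta(\mathcal E,\mathcal E')\le Cb_N$ and $\delta(\mathcal E,\mathcal E'')\le Cb_N$.*

So when $b_N\to0$, normal errors are asymptotically least favorable among these laws with a given covariance, for all bounded-loss problems at once.

**COROLLARY 2.** *Suppose that the times are i.i.d., $X_{ij}=X_i(t_{ij})$ and $\epsilon_{ij}=\eta_i(t_{ij})+e_{ij}$. Here $X_i$ is a measurable process, $\eta_i$ is a measurable Gaussian process, the $e_{ij}$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and these four ingredients are independent. Then $\mathcal G$ is exactly equivalent to observing*

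$$d\tilde Y(t)=\{\beta(t)+\zeta(t)\}\,dt+M(t)^{-1/2}dW(t).\tag{3.1}$$

*Here $W$ is a standard Brownian motion in $R^{k+1}$, and $\zeta$ is an independent mean zero Gaussian element of $L^2$ with covariance operator $J^{-1}-M^{-1}$.*

**COROLLARY 3.** *Suppose that the subjects are i.i.d., with a number of visits and a law that do not depend on $n$. Then $\mathcal E$ is asymptotically equivalent to some sequence of white noise models $d\tilde Y=\beta\,dt+M_N(t)^{-1/2}dW$, with $M_N$ bounded and positive definite, if and only if $K=0$ almost everywhere.*

**Remark 3.1.** Formula (3.1) extends the variance decomposition of Hoover et al. (1996) from one estimate to the whole experiment. The white noise corresponds to their cross-sectional term and $\zeta$ to their correlation term. The noise level is different, however. Their estimate depends on the marginal variance of $\epsilon_{ij}$, while $M$ depends on $1/(F_i)_{jj}$, the variance of $\epsilon_{ij}$ given the subject's other errors.

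**Remark 3.2.** With two visits, $X_{ij}=1$ and normal errors, $K$ is nonzero wherever the two errors are correlated and the pair of times has positive density. By Corollary 3, such data are not equivalent to white noise, even though their kernel estimates behave as in a cross-sectional study.

### 3.2 A Gaussian Approximation for Exponential Families

Let $\xi_1,\dots,\xi_n$ be independent, bounded, mean zero vectors in $R^p$. In this subsection $J(\theta)=\sum_iE\langle\theta,\xi_i\rangle^2$, and we assume that it is positive definite. Let $T_0,\dots,T_L=I$ be linear maps with $T_\ell T_{\ell'}=T_{\min(\ell,\ell')}$. Put

$$T_{-1}=0,\qquad\theta_\ell=(T_\ell-T_{\ell-1})\theta,\qquad Q(h)=\max_\ell\sum_iE\langle T_\ell h,\xi_i\rangle^4.$$

**THEOREM 2.** *Let $H\subset R^p$, $\kappa\ge1$ and $0<\delta_0\le\dots\le\delta_L$. Suppose that almost surely, for all $i$, $\ell$, $\theta\in R^p$ and $h\in H$,*

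$$J(T_\ell\theta)\le\kappa J(\theta),\qquad\langle T_\ell\theta,\xi_i\rangle^2\le\delta_\ell J(\theta),\qquad|\langle T_\ell h,\xi_i\rangle|\le1.\tag{3.2}$$

*Consider the family with densities proportional to $\exp\langle h,\sum_i\xi_i\rangle$, $h\in H$, with respect to the law of $(\xi_1,\dots,\xi_n)$. Its Le Cam distance from $\{N(Jh,J):h\in H\}$ is at most*

$$C\kappa^{1/2}\{L+1+\log_+(1/\delta_0)\}\ \sup_{h\in H}\Big[Q(h)^{1/2}+\sum_{\ell=0}^L\{\delta_\ell J(h_\ell)\}^{1/2}\Big],$$

*where $C$ is an absolute constant.*

**Remark 3.3.** The dimension does not appear in the bound. The number $\delta_\ell$ bounds the leverage of one subject at resolution $\ell$, and it multiplies only the part of $h$ at that resolution. In our application the products are bounded by a multiple of $2^{\ell(1-2s)}$, which explains the threshold $1/2$.

**Remark 3.4.** Bounding a distance by the velocity of an interpolating path comes from Otto and Villani (2000). Bonis (2020) used Gaussian smoothing to obtain such velocities in the Wasserstein central limit theorem. The ordering of scales is related to the triangular transformation of Reiß (2008). Two steps appear to be new. We show that the Le Cam distance is controlled by the *variance* of the velocity under each tilted law, and we construct a velocity for which this variance is small at every scale.

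## 4 Unknown Covariance

The dependence within subjects is rarely known in practice. Lower bounds obtained from $\mathcal G$ remain valid when it is unknown. The next result shows that, for normal errors, the Bayes risks of $\mathcal G$ also remain attainable.

**THEOREM 3.** *Assume A1 and A4 with $s>1/2$, a known design law, and $2\le n_i\le m$ with $m$ fixed. Let $(t_{i1},t_{i2})$ have density at least $1/C_0$ on $[0,1]^2$. Given $D_i$, let $\epsilon_i$ be normal with mean zero and covariance*

$$\Sigma_i=\big(\rho(t_{ij},t_{ij'})\big)_{j,j'}+\sigma^2I.$$

*The covariance function $\rho$ and the variance $\sigma^2$ are unknown. They satisfy $\sigma^2\ge1/C_0$ and $\rho(t,t)+\sigma^2\le C_0$, and $\rho$ is Hölder continuous with constant $C_0$ and a given exponent $\gamma\in(1/(2s),1]$.*

*Then there is a function $\hat L(\beta)\ge0$, computed from the data without $(\rho,\sigma^2)$, with the following property. For a prior $\pi$ on $\Theta_s$, let $\hat\pi\propto\hat L\pi$, and let $\pi^*$ be the posterior computed with the true $(\rho,\sigma^2)$. When $\beta$ is drawn from $\pi$,*

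$$\sup_{\pi,\rho,\sigma^2}E\,\mathrm{TV}(\hat\pi,\pi^*)\to0.$$

*Consequently, for every prior and every loss with values in $[0,1]$, one procedure attains the Bayes risk of $\mathcal G$ up to $o(1)$, uniformly in $(\rho,\sigma^2)$.*

The function $\hat L$ is given explicitly in (6.11).

## 5 Discussion

### 5.1 The Number of Visits

We do not claim that the powers of $m$ and $\log N$ in Theorem 1 are optimal. In particular, the theorem says nothing about very dense designs with $m\ge N^{1/4}$.

### 5.2 The Error Law

Some smoothness of the error density is needed, since independent errors with a jump in their density lead to a Poisson limit [Meister and Reiß (2013)]. Theorem 1 treats the error law as known. Theorem 3 removes this assumption only for normal errors, and it concerns Bayes risks for $\beta$ rather than equivalence in the joint parameter $(\beta,\rho,\sigma^2)$. An unknown non-normal law is not treated.

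### 5.3 Explicit Transformations

Theorem 1 is proved through (2.1). It therefore gives the existence of the Markov kernels, but not a convenient way to compute them.

## 6 Proofs

Constants $C$ may change from line to line. They depend only on $(C_0,s,k)$, except that they are absolute in the proof of Theorem 2 and may also depend on $(m,\gamma)$ in that of Theorem 3. Since $\Delta\le1$, in proving Theorem 1(a) we may assume that $b_N$ is below a small constant. Then $N$ is large and $m\le N^{1/4}$.

We begin with two lemmas. For a set $\mathcal I$ of subjects, let $N_{\mathcal I}$ be its number of visits and $J_{\mathcal I}$ its contribution to $J$. Put $S_i(h)=\mu_i(h)^T\psi_i$.

**LEMMA 1.** *(a) Conditionally on $D_i$, for every vector $\mu$,*

$$E\exp(\mu^T\psi_i)\le\exp(C_0|\mu|^2/2),\qquad E\epsilon_i\psi_i^T=I.\tag{6.1}$$

*The Kullback–Leibler divergence between the laws of $\epsilon_i$ and $\epsilon_i+\mu$ is at most $C_0|\mu|^2/2$. If $|\mu|\le1$, then*

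$$E\{p_i(\epsilon_i-\mu)/p_i(\epsilon_i)-1-\mu^T\psi_i\}^2\le C|\mu|^4.\tag{6.2}$$

*(b) For $g\in L^2$, the subjects in $\mathcal I$ provide an unbiased estimate of $\int g^T\beta$ with variance at most $v_{\mathcal I}(g)=C(\|g\|_2^2+m\|g\|_1^2)/N_{\mathcal I}$. Moreover, for $h\in L^2$,*

$$\Big(\int g^Th\Big)^2\le v_{\mathcal I}(g)J_{\mathcal I}(h),\qquad\frac{N_{\mathcal I}}{Cm}\|h\|_2^2\le J_{\mathcal I}(h)\le CN_{\mathcal I}\|h\|_2^2.\tag{6.3}$$

PROOF: (a) Condition on $D_i$ and let $\varphi=-\nabla\log q_i(e_i)$. By A3,

$$q_i(e_i-\mu)/q_i(e_i)=\exp(\mu^T\varphi+\omega),\qquad|\omega|\le C_0|\mu|^2/2.$$

The left side has mean one, so $E\exp(\mu^T\varphi)\le\exp(C_0|\mu|^2/2)$. In particular $E\varphi=0$. The Kullback–Leibler bound follows for $e_i$, and hence for $\epsilon_i$. The inequality $|e^{x+\omega}-1-x|\le C(x^2+|\omega|)e^{|x|}$, valid for bounded $\omega$, gives the analogue of (6.2) for $q_i$. Since $p_i$ is a convolution,

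$$\psi_i=E(\varphi\mid\epsilon_i),\qquad p_i(\epsilon_i-\mu)/p_i(\epsilon_i)=E\{q_i(e_i-\mu)/q_i(e_i)\mid\epsilon_i\}.$$

Jensen's inequality now gives (6.2) and the first part of (6.1). The independent summands $\eta_i$ and $e_i$ are square integrable because their sum is. Thus $E\epsilon_i\psi_i^T=E\epsilon_i\varphi^T=Ee_i\varphi^T=I$, by integration by parts.

(b) The statistic

$$N_{\mathcal I}^{-1}\sum_{i\in\mathcal I}\sum_jg(t_{ij})^T\Omega(t_{ij})^{-1}X_{ij}Y_{ij}$$

has mean $\int g^T\beta$. By A1 and A2, its variance is at most

$$CN_{\mathcal I}^{-2}\sum_{i\in\mathcal I}E\Big(\sum_j|g(t_{ij})|\Big)^2\le CN_{\mathcal I}^{-2}\sum_{i\in\mathcal I}\big(n_i\|g\|_2^2+n_i^2\|g\|_1^2\big)\le v_{\mathcal I}(g).$$

These are the two variance terms of Hoover et al. (1996). At $\beta=0$, the covariance of the statistic with $\sum_{i\in\mathcal I}S_i(h)$ is $\int g^Th$, by (6.1). The Cauchy–Schwarz inequality gives the first part of (6.3), and taking $g=h$ gives the lower bound on $J_{\mathcal I}$. The upper bound holds because (6.1) implies $F_i\le C_0I$. □

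Let $d=\lceil N^{1/(2s+1)}\rceil$. Let $\mathcal S_\ell$ consist of the vector functions that are polynomials of degree below $s$ on each of $2^\ell d$ equal intervals. Outside the proof of Theorem 2, $T_\ell$ is the $L^2$ projection onto $\mathcal S_\ell$. Its kernel at a point $t$ is bounded by $C2^\ell d$ and is supported on the interval containing $t$. Hence

$$\|T_\ell h\|_\infty\le C\|h\|_\infty,\qquad\text{and}\qquad\|h-T_\ell h\|_\infty\le C(2^\ell d)^{-s}\quad\text{for }h\in2\Theta_s.\tag{6.4}$$

**LEMMA 2.** *Let $b_N$ be small and $N_{\mathcal I}\ge N/3$, and put $r=C_1\{(d+m)N^{-1}\log N\}^{1/2}$ for a large constant $C_1$. The subjects in $\mathcal I$ provide an estimate with*

$$\sup_{\beta\in\Theta_s}P_\beta(\|\hat\beta-\beta\|_\infty>r)\le1/N.$$

*So does the Gaussian shift with information $J_{\mathcal I}$.*

PROOF: Take the orthonormal basis of $\mathcal S_0$ formed by rescaled Legendre polynomials. Its elements satisfy $\|g\|_1\le d^{-1/2}$ and $\|g\|_\infty\le Cd^{1/2}$, and at most $C$ of them are nonzero at any point.

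Form $\lceil24\log N\rceil$ disjoint groups of subjects, each with at least $N/(C\log N)$ visits. Estimate each coefficient $\int g^T\beta$ by the median of the group estimates from Lemma 1(b). By the Chebyshev and Hoeffding inequalities, its error exceeds $C\{(1+m/d)N^{-1}\log N\}^{1/2}$ with probability at most $N^{-3}$.

In the Gaussian shift, (6.3) and the Riesz representation theorem give an unbiased normal estimate of $\int g^T\beta$ with variance at most $v_{\mathcal I}(g)$. It satisfies the same error bound. A union bound, (6.4) and $d^{-2s}\le d/N$ complete the proof. □

**PROOF OF THEOREM 2:**

*Step 1: a path of experiments.* Define the positive definite form

$$\Gamma(\theta)=(L+1)\sum_\ell\delta_\ell J(\theta_\ell).$$

Since $T_\ell\theta_\ell=\theta_\ell$, (3.2) gives $\langle\theta_\ell,\xi_i\rangle^2\le\delta_\ell J(\theta_\ell)$. By the Cauchy–Schwarz inequality,

$$\langle T_\ell\theta,\xi_i\rangle^2\le\Gamma(\theta)\quad\text{for all }\ell.\tag{6.5}$$

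For $0\le\tau\le1$ put $c=(1-\tau)^{1/2}$, $B=\Gamma+\tau J$ and

$$U=c\sum_i\xi_i+W,$$

where $W\sim N(0,B)$ is independent of the $\xi_i$. Let $\lambda_\tau(h)=\log Ee^{\langle h,U\rangle}$. Write $E_h$ for expectation after tilting the joint law by $\exp\{\langle h,U\rangle-\lambda_\tau(h)\}$. Under this tilt the $\xi_i$ and $W$ remain independent, and

$$Z=B^{-1}W\sim N(h,B^{-1}).$$

Let $\mathcal F_\tau$ be the experiment of observing $U$ under the tilts $h\in H$.

By sufficiency, $\mathcal F_0$ and $\mathcal F_1$ are equivalent to the two experiments of the theorem, each supplemented by an independent observation from $N(\Gamma h,\Gamma)$. That law is within total variation distance $\Gamma(h)^{1/2}$ of the known law $N(0,\Gamma)$. Also $\Gamma(h)^{1/2}\le(L+1)^{1/2}\sum_\ell\{\delta_\ell J(h_\ell)\}^{1/2}$. It therefore suffices to bound $\Delta(\mathcal F_0,\mathcal F_1)$.

*Step 2: a velocity.* Fix $0<\tau<1$. Independence and $E\xi_i=0$ give $E\{\langle\theta,\xi_i\rangle e^{\langle\theta,U-c\xi_i\rangle}\}=0$. Consequently

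$$\partial_\tau Ee^{\langle\theta,U\rangle}=E\Big[e^{\langle\theta,U\rangle}\Big\{\frac{J(\theta)}2-\sum_i\frac{\langle\theta,\xi_i\rangle}{2c}\Big\}\Big]=E\{e^{\langle\theta,U\rangle}\Psi(\theta)\},$$

where

$$\Psi(\theta)=\frac{J(\theta)}2-\sum_iA(\langle\theta,\xi_i\rangle),\qquad A(x)=\frac{x(1-e^{-cx})}{2c}.$$

For $0\le\sigma\le1$ define

$$a_\sigma(z)=\frac{1-e^{-cz-c^2\sigma^2/2}}{2c}+\frac{z+c\sigma^2}2\,e^{-cz-c^2\sigma^2/2}.$$

If $z\sim N(x,\sigma^2)$, direct calculation gives $Ea_\sigma(z)=A'(x)$. Also, uniformly in $c$,

$$|a_\sigma(z)|+|a'_\sigma(z)-1|\le C(|z|+\sigma^2)e^{|z|}.$$

Thus for $z\sim N(x,\sigma^2)$ with $|x|\le1$,

$$Ea_\sigma(z)^2+E\{a'_\sigma(z)-1\}^2\le C(x^2+\sigma^2).\tag{6.6}$$

Interpolate the $T_\ell$ linearly to obtain $T_u$, $-1\le u\le L$. Its derivative satisfies $\dot T_u\theta=\theta_\ell$ for $\ell-1<u<\ell$. For such $u$, convexity, (3.2) and (6.5) give

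$$\sigma_{iu}^2:=\sup_{B(\theta)\le1}\langle T_u\theta,\xi_i\rangle^2\le\min(1,\delta_\ell/\tau).\tag{6.7}$$

Define a random vector $V$ by $\langle\theta,V\rangle=\int_{-1}^LV_u(\theta)\,du$, where

$$V_u(\theta)=J(\dot T_u\theta,T_uZ)-\sum_i\langle\dot T_u\theta,\xi_i\rangle\,a_{\sigma_{iu}}(\langle T_uZ,\xi_i\rangle).$$

Under the tilt $\theta$ and given the $\xi_i$, the variable $\langle T_uZ,\xi_i\rangle$ is $N(\langle T_u\theta,\xi_i\rangle,\sigma_{iu}^2)$. The conditional mean of $V_u(\theta)$ is therefore $\partial_u\Psi(T_u\theta)$. Its integral over $u$ is $\Psi(\theta)$, since $\Psi(0)=0$. We have shown that

$$\partial_\tau Ee^{\langle\theta,U\rangle}=E\{e^{\langle\theta,U\rangle}\langle\theta,V\rangle\}\qquad\text{for all }\theta\in R^p.\tag{6.8}$$

*Step 3: the derivative of the Bayes risk.* Let $p_\tau$ be the untilted density of $U$, and let $v_\tau(x)=E(V\mid U=x)p_\tau(x)$. The $\xi_i$ are bounded, and $V$ and its derivative in $W$ grow at most exponentially in $W$. Hence $p_\tau$, $\partial_\tau p_\tau$, $v_\tau$ and $\mathrm{div}\,v_\tau$ are continuous and have Gaussian tails, locally uniformly in $\tau\in(0,1)$. By (6.8) and the uniqueness of Laplace transforms,

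$$\partial_\tau p_\tau+\mathrm{div}\,v_\tau=0.$$

Fix a prior $\pi$, an action set and a loss as in (2.1). The Bayes risk of $\mathcal F_\tau$ is $R(\tau)=\int f(\tau,x)p_\tau(x)\,dx$, where

$$f(\tau,x)=\min_\alpha\sum_h\pi(h)\,\mathrm{loss}(h,\alpha)\,e^{\langle h,x\rangle-\lambda_\tau(h)}.$$

This is a minimum of finitely many smooth functions of exponential growth. It is locally Lipschitz, and almost everywhere its derivatives are those of the function indexed by a minimizing action $\alpha(\tau,x)$. So $R$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. Integration by parts gives, for almost every $\tau$,

$$\begin{aligned}R'(\tau)&=E\{\partial_\tau f(\tau,U)+\langle\nabla f(\tau,U),V\rangle\}\\&=\sum_h\pi(h)E_h\big[\mathrm{loss}(h,\alpha(\tau,U))\{\langle h,V\rangle-\partial_\tau\lambda_\tau(h)\}\big].\end{aligned}$$

By (6.8), $\partial_\tau\lambda_\tau(h)=E_h\langle h,V\rangle$. Thus (2.1) and Minkowski's inequality yield

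$$\Delta(\mathcal F_0,\mathcal F_1)\le\sup_{h\in H}\int_0^1\!\int_{-1}^L\{\mathrm{Var}_hV_u(h)\}^{1/2}\,du\,d\tau.\tag{6.9}$$

*Step 4: the variance.* Fix $h\in H$ and $\ell-1<u<\ell$. Write

$$g_i=\langle h_\ell,\xi_i\rangle,\qquad x_i=\langle T_uh,\xi_i\rangle,\qquad z_i=\langle T_uZ,\xi_i\rangle.$$

Under the tilt $h$, the density of $\xi_i$ relative to its original law is $w_i=e^{c\langle h,\xi_i\rangle}/Ee^{c\langle h,\xi_i\rangle}$. By (3.2), we have $|x_i|\le1$, $w_i\le e$ and $E(1-w_i)^4\le CE\langle h,\xi_i\rangle^4$. Each of $\sum_iEg_i^4$, $\sum_iEx_i^4$ and $\sum_iE(1-w_i)^4$ is therefore at most $CQ(h)$. With (6.7), this gives

$$\sum_iE\big[g_i^2\{x_i^2+\sigma_{iu}^2+(1-w_i)^2\}\big]\le C\Upsilon,\qquad\Upsilon=Q(h)+\min(1,\delta_\ell/\tau)J(h_\ell).\tag{6.10}$$

Given $Z$, the summands of $V_u(h)$ are independent. By (6.6) and (6.10),

$$E_h\mathrm{Var}_h\{V_u(h)\mid Z\}\le\sum_iE_h\{g_i^2a_{\sigma_{iu}}(z_i)^2\}\le C\Upsilon.$$

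Now let $\bar V(Z)=E_h\{V_u(h)\mid Z\}$. Let $E_\xi$ integrate the $\xi_i$ under their original laws, with $Z$ fixed. The derivative of $\bar V$ in the direction $\theta$ is

$$\partial_\theta\bar V=\sum_iE_\xi\big[\langle T_u\theta,\xi_i\rangle\,g_i\{1-w_ia'_{\sigma_{iu}}(z_i)\}\big].$$

If $B(\theta)\le1$, then $J(T_u\theta)\le\kappa/\tau$. The Cauchy–Schwarz inequality then gives

$$(\partial_\theta\bar V)^2\le\frac\kappa\tau\sum_iE_\xi\big[g_i^2\{1-w_ia'_{\sigma_{iu}}(z_i)\}^2\big].$$

For $Z\sim N(h,B^{-1})$, the Gaussian Poincaré inequality reads $\mathrm{Var}_h\bar V\le E_h\sup_{B(\theta)\le1}(\partial_\theta\bar V)^2$. Write $1-w_ia'=(1-w_i)+w_i(1-a')$ and use (6.6) and (6.10) again. This gives $\mathrm{Var}_h\bar V\le C\kappa\Upsilon/\tau$, and hence

$$\mathrm{Var}_hV_u(h)\le C\kappa\Upsilon/\tau.$$

Insert this in (6.9). The theorem follows because

$$\int_0^1\tau^{-1/2}\min(1,\delta/\tau)^{1/2}\,d\tau\le\delta^{1/2}\{2+\log_+(1/\delta)\}.\qquad\square$$

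**PROOF OF THEOREM 1(a):** Split the subjects into two sets, each with at least $N/3$ visits. Then $\mathcal E=\mathcal E_1\otimes\mathcal E_2$. By sufficiency, $\mathcal G$ is equivalent to the product $\mathcal G_1\otimes\mathcal G_2$ of the corresponding Gaussian shifts.

Steps 1 to 4 show that $\mathcal E_a$ and $\mathcal G_a$, $a=1,2$, are within distance $Cb_N$ on every subset of $\Theta_s$ of sup-norm diameter at most $2r$. In these steps, $J$ and sums over $i$ refer to one half. Both experiments are translation families in $\beta$, so it suffices to treat

$$H=\{h\in2\Theta_s:\|h\|_\infty\le2r\}.$$

*Step 1: finite dimension.* Choose $L$ with $N^2\le2^Ld<2N^2$, and put $\bar h=T_Lh$. By (6.4), $\|h-\bar h\|_\infty\le C/N$. By Lemma 1 and Pinsker's inequality, replacing $h$ by $\bar h$ changes the laws in either experiment by at most $CN^{-1/2}$.

Identify $\mathcal S_L$ with $R^p$ through a $J$-orthonormal basis $(g_b)$, and regard the linear functional $S_i$ as a vector. By sufficiency, the Gaussian experiment becomes $N(\bar h,I)$.

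*Step 2: leverage and truncation.* Apply the first inequality of (6.3) with $g$ equal to the kernel of $T_\ell$ at $t$, one component at a time. This gives

$$\sum_b|T_\ell g_b(t)|^2\le C(2^\ell d+m)/N.$$

By (6.1), the $L^\nu$ norm of $S_i(\theta)$ given $D_i$ is at most $C\nu^{1/2}|\mu_i(\theta)|$ for every $\nu\ge1$. By Minkowski's inequality, the variable

$$\sup_{\theta\in\mathcal S_L,\ J(\theta)\le1}S_i(T_\ell\theta)^2=\sum_bS_i(T_\ell g_b)^2$$

has conditional $L^\nu$ norm at most $C\nu m(2^\ell d+m)/N$.

Let $\mathcal A_i$ be the event that this variable is at most $Cm(2^\ell d+m)N^{-1}\log N$ for every $\ell\le L$, and that $\max_j|\psi_{ij}|\le C(\log N)^{1/2}$. Markov's inequality with $\nu=\log N$ shows that $P(\mathcal A_i^c\mid D_i)\le N^{-12}$ if $C$ is large. Put

$$\xi_i=S_i1_{\mathcal A_i}-E(S_i1_{\mathcal A_i}),\qquad\tilde J(\theta)=\sum_iE\langle\theta,\xi_i\rangle^2.$$

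The conditional Cauchy–Schwarz inequality and (6.3) give

$$\sum_iE\langle\theta,S_i-\xi_i\rangle^2\le CN^{-5}\|\theta\|_2^2\le N^{-4}J(\theta).$$

The eigenvalues of $\tilde J^{1/2}$ thus lie within $N^{-2}$ of one. Since $J(\bar h)\le CN$, the laws $N(\bar h,I)$ and $N(\tilde J^{1/2}\bar h,I)$ are within $C/N$. The latter experiment is equivalent to $N(\tilde J\bar h,\tilde J)$.

By (6.3) and the definition of $\mathcal A_i$, the first two conditions of (3.2) hold for $\tilde J$ with

$$\kappa=Cm,\qquad\delta_\ell=C2^\ell m(d+m)N^{-1}\log N.$$

The third holds because $|\langle T_\ell\bar h,\xi_i\rangle|\le Cmr(\log N)^{1/2}\le Cb_N\le1$. We also have

$$E\langle T_\ell\bar h,\xi_i\rangle^4\le Cn_i^2r^4,\qquad\text{so that}\qquad Q(\bar h)\le CmNr^4.$$

*Step 3: reduction to an exponential family.* At the parameter zero the data of subject $i$ are $(D_i,\epsilon_i)$, so $\xi_i$ is a function of the data. Let $\Lambda_i$ be the likelihood ratio of $\bar h$ to zero for this subject, and let

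$$w_i=e^{\langle\bar h,\xi_i\rangle}/Ee^{\langle\bar h,\xi_i\rangle}\ge e^{-2}.$$

Since $|\mu_i(\bar h)|^2\le Cn_ir^2\le1$, (6.2) and Taylor's formula give

$$E\{\Lambda_i-1-S_i(\bar h)\}^2+E\{w_i-1-\langle\bar h,\xi_i\rangle\}^2\le Cn_i^2r^4.$$

The squared Hellinger distance between the densities $\prod_i\Lambda_i$ and $\prod_iw_i$ is at most

$$\sum_iE(\Lambda_i^{1/2}-w_i^{1/2})^2\le e^2\sum_iE(\Lambda_i-w_i)^2\le CmNr^4+CN^{-3}.$$

Now

$$(mNr^4)^{1/2}=C_1^2m^{1/2}(d+m)N^{-1/2}\log N\le\frac{Cb_N}{m^{1/2}\log N}.$$

We may therefore replace the longitudinal experiment by the one with densities $\prod_iw_i$. By sufficiency, this is equivalent to the exponential family of Theorem 2.

*Step 4: application of Theorem 2.* By (6.3) and (6.4), $\tilde J(\bar h_0)\le CNr^2$. For $\ell\ge1$,

$$\tilde J(\bar h_\ell)\le CN(2^\ell d)^{-2s}\le C2^{-2\ell s}Nr^2.$$

Also $\delta_\ell\le C2^\ell mr^2$. Since $s>1/2$,

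$$\sum_\ell\{\delta_\ell\tilde J(\bar h_\ell)\}^{1/2}\le C(mNr^4)^{1/2}\sum_{\ell\ge0}2^{\ell(1/2-s)}\le C(mNr^4)^{1/2}.$$

The factor in front of the supremum in Theorem 2 is at most $Cm^{1/2}\log N$. The local distance is thus at most $Cb_N$.

*Step 5: globalization.* We follow the two-stage scheme of Nussbaum (1996). Let $\mathcal F$ be any experiment with an estimate $\hat\beta$ as in Lemma 2, and fix a decision problem as in (2.1). The Bayes risk of $\mathcal F\otimes\mathcal E_a$ is the expected Bayes risk of $\mathcal E_a$, with the posterior from $\mathcal F$ as prior. The same holds with $\mathcal G_a$ in place of $\mathcal E_a$.

Delete the part of this posterior outside $\{\|\beta-\hat\beta\|_\infty\le r\}$. Each Bayes risk decreases by at most the deleted mass, whose expectation is at most $1/N$. The local bound applies to what remains. Hence

$$\Delta(\mathcal F\otimes\mathcal E_a,\mathcal F\otimes\mathcal G_a)\le Cb_N+1/N.$$

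Apply this with $\mathcal F=\mathcal E_1$ and $a=2$, and then with $\mathcal F=\mathcal G_2$ and $a=1$. □

**PROOF OF THEOREM 1(b):** We adapt the idea of Brown and Zhang (1998). Let $\chi\ne0$ be smooth and supported in $(0,1)$. Give

$$\beta(t)=N^{-1/2}\sum_{b=1}^N\vartheta_b\,\chi(Nt-b+1)$$

independent uniform signs $\vartheta_b$. If $\chi$ and $\chi'$ are small enough, then $\beta\in\Theta_{1/2}\subset\Theta_s$. The task is to guess the signs, with loss one if at most half are correct and loss zero otherwise. The signs are independent under the posterior, so guessing each by its posterior mode is a Bayes rule.

In $\mathcal E$, given the times, these guesses succeed independently with probabilities $\Phi\{(\Xi_b/N)^{1/2}\}$. Here $\Phi$ is the normal distribution function and $\Xi_b=\sum_i\chi^2(Nt_{i1}-b+1)$. In $\mathcal G$ the same holds with $\|\chi\|_2^2$ in place of $\Xi_b$.

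The $\Xi_b$ have bounded moments and converge in law to a nondegenerate compound Poisson variable $\Xi$ with mean $\|\chi\|_2^2$. Changing one time alters $N^{-1}\sum_b\Xi_b^{1/2}$ by $O(1/N)$, so this average converges in probability to $E\Xi^{1/2}$. By the central limit theorem, the two Bayes risks converge to

$$\Phi\{-(2/\pi)^{1/2}E\Xi^{1/2}\}\qquad\text{and}\qquad\Phi\{-(2/\pi)^{1/2}(E\Xi)^{1/2}\}.$$

These differ, by the strict form of Jensen's inequality. □

**PROOF OF COROLLARY 1:** By (6.1) and the matrix Cauchy–Schwarz inequality, $F_i$ is invertible and

$$C_0^{-1}I\le F_i^{-1}\le\mathrm{Cov}(\epsilon_i\mid D_i).$$

So $\mathcal E'$ satisfies A1 through A4, with $\eta_i=0$, and has the same information $J$. Applying Theorem 1 to both $\mathcal E$ and $\mathcal E'$ proves the first claim. Adding independent normal noise with covariance $\mathrm{Cov}(\epsilon_i\mid D_i)-F_i^{-1}$ turns $\mathcal E'$ into $\mathcal E''$, which proves the second. □

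**PROOF OF COROLLARY 2:** We first show that the operator $K$ in (2.2) is nonnegative. Fix $i$ and $j\ne j'$. Condition on $X_i$ and on the times of the other visits. Let $\rho^*$ be the conditional covariance function of $\eta_i$ given the errors at those visits, and put $v(t)=\rho^*(t,t)+\sigma^2$.

The $2\times2$ block of $F_i$ indexed by $j,j'$ is the inverse of the conditional covariance matrix of $(\epsilon_{ij},\epsilon_{ij'})$. At $t_{ij}=t$ and $t_{ij'}=u$, this gives

$$-(F_i)_{jj'}=\frac{\rho^*(t,u)}{v(t)v(u)-\rho^*(t,u)^2}=\sum_{\nu\ge0}\frac{\rho^*(t,u)^{2\nu+1}}{\{v(t)v(u)\}^{\nu+1}}.$$

By Schur's product theorem, this bounded kernel is nonnegative definite. Integrate it against $f_TX_i^Th$ in each variable, take expectations and sum over $i$ and $j\ne j'$. The result is $\langle Kh,h\rangle\ge0$.

A nonnegative operator with a bounded kernel has finite trace, because its compressions to dyadic step functions have bounded traces. The operator $J=M-K$ has a bounded inverse by (6.3), and hence so does $M\ge J$. Therefore

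$$J^{-1}-M^{-1}=M^{-1}KM^{-1}+M^{-1}KJ^{-1}KM^{-1}$$

is nonnegative with finite trace. It is thus the covariance of a Gaussian element $\zeta$ of $L^2$. The observation (3.1) has mean $\beta$ and covariance $J^{-1}$, and the invertible transformation $G(g)=\int(Jg)^Td\tilde Y$ turns it into $\mathcal G$. □

**PROOF OF COROLLARY 3:** If $K=0$, then $\mathcal G$ is a white noise model and Theorem 1 applies.

Conversely, let $h$ be smooth, so that $N^{-1/2}h\in\Theta_s$ for large $N$. Test $0$ against $N^{-1/2}h$ with equal prior weights. The Bayes risk in $\mathcal G$ is $\Phi[-\{J(h)/N\}^{1/2}/2]$, and $J/N$ does not depend on $n$. Equivalence therefore forces $N^{-1}\int h^TM_Nh\to J(h)/N$. By polarization, $J(g,h)=0$ for all smooth $g$ and $h$ with disjoint supports. By (2.2), $K=0$ almost everywhere. □

**PROOF OF THEOREM 3:** Split the subjects into halves $\mathcal I_1,\mathcal I_2$ as before. Let $\hat\beta_a$ be the estimate of Lemma 2 from $\mathcal I_a$.

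Divide $[0,1]$ into $b=\lceil N^{1/(2\gamma+2)}\rceil$ equal intervals. Within half $a$, estimate $\rho$ on each product of two intervals by averaging the products of the residuals at the first two visits. Estimate $\rho(t,t)+\sigma^2$ on each interval by averaging the squared residuals at the first visit.

With probability tending to one, uniformly in the parameters, the following hold. Every cell contains at least $N/(Cb^2)$ terms. The averages formed from the true errors have bias at most $Cb^{-\gamma}$ and, by Bernstein's inequality, random error at most $Cb(N^{-1}\log N)^{1/2}$. Using residuals changes them by at most $Cr(\log N)^{1/2}$, since $\max_{i,j}|\epsilon_{ij}|\le C(\log N)^{1/2}$. Let $\mathcal B_a$ be the event that both estimates have uniform error at most

$$\alpha_N=\big(N^{-\gamma/(2\gamma+2)}+r\big)\log N.$$

Then $P(\mathcal B_a)\to1$ uniformly. As a set of data, $\mathcal B_a$ does not depend on $\beta$.

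For $i\notin\mathcal I_a$, form $\hat\Sigma_i$ from the estimates of half $a$. Define

$$\hat L(\beta)=\prod_{a=1}^2\Big(1\{\|\beta-\hat\beta_a\|_\infty\le r\}\prod_{i\notin\mathcal I_a}\hat w_i\Big),\qquad\hat w_i=1+\tanh\big[\mu_i(\beta-\hat\beta_a)^T\hat\Sigma_i^{-1}\{Y_i-\mu_i(\hat\beta_a)\}\big].\tag{6.11}$$

Use a generalized inverse if $\hat\Sigma_i$ is singular, and put $\hat\pi=\pi$ if $\int\hat L\,d\pi=0$.

For $i\notin\mathcal I_a$, let $\Lambda_i$ be the true likelihood ratio of $\beta$ to $\hat\beta_a$. Put

$$R_a(\beta)=1_{\mathcal B_a}\,1\{\|\beta-\hat\beta_a\|_\infty\le r\}\prod_{i\notin\mathcal I_a}\hat w_i/\Lambda_i.$$

Condition on half $a$, suppose that both indicators equal one, and let $E_0$ denote expectation at the parameter $\hat\beta_a$. The errors are symmetric and $\tanh$ is odd, so $E_0\hat w_i=1$ exactly. The eigenvalues of $\Sigma_i$ are bounded above and away from zero. Taylor's formula and normal moments give

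$$\{E_0(\hat w_i-\Lambda_i)^4\}^{1/4}\le C(r\alpha_N+r^2),\qquad E_0\Lambda_i^{-2}\le C.$$

It follows that, conditionally,

$$E_\beta(R_a-1)^2=\prod_{i\notin\mathcal I_a}\Big\{1+E_0\frac{(\hat w_i-\Lambda_i)^2}{\Lambda_i}\Big\}-1\le\exp(CNr^2\alpha_N^2)-1.$$

The right side tends to zero because $s>1/2$ and $\gamma/(\gamma+1)>1/(2s+1)$. When an indicator vanishes, $(R_a-1)^2=1$, and this has probability $o(1)$. Thus $E_\beta(R_a-1)^2\to0$ unconditionally. By the Cauchy–Schwarz inequality, $E_\beta|R_1R_2-1|\to0$, uniformly in $(\beta,\rho,\sigma^2)$.

If $\int R_1R_2\,d\pi^*>0$, then $\hat\pi\propto R_1R_2\pi^*$, and so

$$\mathrm{TV}(\hat\pi,\pi^*)\le\int|R_1R_2-1|\,d\pi^*.$$

Otherwise the right side equals one and the inequality still holds. Its expectation is $\int E_\beta|R_1R_2-1|\,\pi(d\beta)$, which proves the first assertion.

An action that minimizes the $\hat\pi$-expected loss to within $1/N$ has Bayes risk within $2E\,\mathrm{TV}(\hat\pi,\pi^*)+1/N$ of the minimum in $\mathcal E$. Theorem 1 gives the second assertion. □

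## REFERENCES

BONIS, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* **178**, 827-860.

BROWN, L. D., CAI, T. T., LOW, M. G. and ZHANG, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* **30**, 688-707.

BROWN, L. D. and LOW, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24**, 2384-2398.

BROWN, L. D. and ZHANG, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26**, 279-287.

CAI, T. T. and YUAN, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* **39**, 2330-2355.

CHEN, K., FAN, J. and JIN, Z. (2008). Design-adaptive minimax local linear regression for longitudinal/clustered data. *Statist. Sinica* **18**, 515-534.

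CHENG, M.-Y., HONDA, T. and LI, J. (2016). Efficient estimation in semivarying coefficient models for longitudinal/clustered data. *Ann. Statist.* **44**, 1988-2017.

DETTE, H. and KROLL, M. (2022). Asymptotic equivalence for nonparametric regression with dependent errors: Gauss–Markov processes. *Ann. Inst. Statist. Math.* **74**, 1163-1196.

GRAMA, I. and NUSSBAUM, M. (2002). Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.* **11**, 1-36.

HOOVER, D. R., RICE, J. A., WU, C. O. and YANG, L.-P. (1996). Nonparametric smoothing estimates of time-varying coefficient models with longitudinal data. Manuscript; published in revised form in *Biometrika* **85** (1998), 809-822.

LE CAM, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

LIN, X. and CARROLL, R. J. (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *J. Amer. Statist. Assoc.* **95**, 520-534.

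MEISTER, A. and REISS, M. (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. *Probab. Theory Related Fields* **155**, 201-229.

NUSSBAUM, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24**, 2399-2430.

OTTO, F. and VILLANI, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* **173**, 361-400.

PATILEA, V. and SAIDI, M. (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.

REISS, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36**, 1957-1982.

SCHMIDT-HIEBER, J. (2014). Asymptotic equivalence for regression under fractional noise. *Ann. Statist.* **42**, 2557-2585.

TORGERSEN, E. (1991). *Comparison of Statistical Experiments.* Cambridge University Press, Cambridge.

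WANG, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* **90**, 43-52.

ZHANG, X. and WANG, J.-L. (2016). From sparse to dense functional data and beyond. *Ann. Statist.* **44**, 2281-2321.
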